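\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{The Worst-Case Critical SCR for Voltage-Magnitude SSO Damping Is the PLL Resonance Peak, under Ideal Current Control and Moderate PLL Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several supplementary controllers for weak-grid subsynchronous oscillations (SSOs), including the robust adaptive controller of Ameli \emph{et al.}, measure only the terminal voltage magnitude. We determine how weak a grid such controllers can handle, for a grid-following converter with a PI phase-locked loop (PLL), ideal current tracking and no current limit. The grid is an unknown balanced passive network whose impedance obeys a magnitude bound met by every resistive-inductive network of short circuit ratio (SCR) $\kappa$. Let $M>1$ be the resonance peak of the PLL, assumed to occur at a subsynchronous frequency. If $\kappa<M$ and the power factor is not too low, we construct a grid in this class with a growing mode that modulates only the voltage phase. No causal magnitude-fed controller without probing signals stabilizes it, even if nonlinear or adaptive. If $\kappa>M$ and the PLL meets an explicit bandwidth condition, one fixed fourth-order law, used in place of the outer voltage loop, locally stabilizes the whole class. For the $20$-Hz PLL of Ameli \emph{et al.}, both statements apply at power factors of at least $0.51$, with $M\approx1.155$. We also treat $r$-$l$-$c$ Thevenin circuits in which the converter exports real power and supplies at least as much reactive power as the capacitor. There we find all unstabilizable cases, and show that one switching damper locally stabilizes any compact set of the others.
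\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{rid-following} converters (GFLCs) in weak grids have taken part in many subsynchronous oscillation (SSO) events \cite{cheng}. An attractive remedy keeps the phase-locked loop (PLL) and the current loops, and modulates the power references from a measurement at the point of interconnection (POI). Ameli, Karunaratne, Chaudhuri and Lagoa \cite{ameli} design a nonlinear adaptive controller of this kind and certify dissipativity of its voltage error dynamics. Their control law, their adaptation law and the legacy voltage loop all run on one signal, the POI voltage magnitude. This paper asks how far \emph{any} controller with that signal can go.

\subsection{Literature Review on Limits of Weak-Grid Control}
The related work falls into three groups.

\textit{(i) Damper designs:} Voltage feedback to the real power order appears in \cite{li}. Hossain \emph{et al.} \cite{hossain} design decentralized $\mathcal H_\infty$ dampers that also read the voltage magnitude. Numerical $\mathcal H_\infty$ and $\mu$ designs of converter controls are given in \cite{hinf,mu}. The symmetrical PLL \cite{yang} and the double PLL \cite{double} modify the synchronization instead.

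\textit{(ii) Critical strength of a given design:} Gain-phase conditions \cite{gainphase} and scaled relative graphs \cite{srg} give a short circuit ratio (SCR) above which a specified converter is stable.

\textit{(iii) Controller-independent limits:} Sensitivity integrals for GFLCs are used in \cite{egfl}. The closest result known to us is that of Yaermaimaiti \emph{et al.} \cite{nmp}. They use nonminimum-phase zeros to bound from below the grid strength needed for a given bandwidth and complementary sensitivity peak. Limits caused by the choice of sensor are studied for electromechanical modes in \cite{bjork}.

\subsection{Gaps in Literature}
\textit{1. Optimality:} Groups (i) and (ii) show what particular controllers achieve. They leave open whether a better damper could work at a lower SCR.

\textit{2. Stabilizability:} The bound of \cite{nmp} concerns the performance of linear loops. It falls to the static value $1$ as the target bandwidth decreases, and it is not claimed to be attained. It does not account for a restricted measurement.

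\textit{3. Scope of the certificate:} In \cite{ameli} the grid current, which carries the PLL dynamics, is treated as a disturbance. The certificate therefore does not decide whether the PLL stays synchronized.

\subsection{Contributions of This Work}
As in the analysis of \cite{ameli}, we assume ideal current tracking and no current limit. All stability statements are local. Let $M$ be the resonance peak of the PLL.

(a) We bound from below the disturbance gain of every causal magnitude-fed control that injects no probing signal (Theorem~\ref{th:gain}).

(b) For balanced passive grids under an impedance bound, we prove that the critical SCR of this architecture is exactly $M$ (Theorem~\ref{th:main}). The lower bound needs a subsynchronous PLL resonance and a minimum power factor. The matching controller is explicit, replaces the voltage loop, and needs a limit on the PLL bandwidth. The data of \cite{ameli} satisfy these conditions.

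(c) For the Thevenin circuit of \cite{ameli}, with the GFLC exporting real power and enough reactive power, we characterize the compact uncertainty sets that one supplementary damper can stabilize (Theorem~\ref{th:thev}). At unit voltages, the single-GFLC system of \cite{ameli} can be stabilized arbitrarily close to its static limit, about $11\%$ above nominal power.

The methods build on known ideas. Theorem~\ref{th:gain} is a nonlinear, quantitative form of the fact that feedback cannot move an unobservable mode. Diagonal scaling comes from $\mu$ analysis \cite{doyle}, and switching among candidate controllers comes from \cite{mart,fu}.

\section{Notations and Preambles}
Space phasors are complex scalars and a bar denotes conjugation. A tilde denotes a deviation from equilibrium. Vectors are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|f\|_t^2\triangleq\int_0^t|f|^2$. The closed right half-plane is $\mathbb C_+$. A transfer function, possibly with complex coefficients, also denotes the corresponding causal filter.

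In the following definitions, $\wt e$ is a piecewise continuous disturbance of the grid source and $\theta$ is the PLL angle. The vector $\mathbf x$ collects the state deviations of the network, the PLL and, when it is in service, the legacy voltage loop. Any other controller state starts from rest.

\begin{definition}[Small-signal gain]\label{def:gain}
The closed loop has gain at most $\gamma$ if, for some $\delta_0>0$, every solution on an interval $[0,t]$ with $\mathbf x(0)=0$ and $\sup|\wt e|\le\delta_0$ satisfies $\|\theta\|_t\le\gamma\|\wt e\|_t$.
\end{definition}

\begin{definition}[Stabilization]\label{def:stab}
A control stabilizes a grid if there are $C,\alpha,\delta_0>0$ such that every solution with $\|\mathbf x(0)\|\le\delta_0$ and $\sup|\wt e|\le\delta_0$ continues for all time and satisfies
\begin{equation}\label{eq:stab}
\|\mathbf x(t)\|^2\le Ce^{-\alpha t}\|\mathbf x(0)\|^2+C\!\int_0^t\! e^{-\alpha(t-\tau)}|\wt e(\tau)|^2d\tau .
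\end{equation}
\end{definition}

Stabilization implies a finite gain. A smooth time-invariant closed loop with a Hurwitz Jacobian satisfies \eqref{eq:stab}, as a quadratic Lyapunov function shows.

\section{Modeling of the GFLC and the Grid}
\subsection{Modeling of the GFLC and its Controls}
We work in a frame rotating at the nominal frequency $\omega$, and absorb the factor $2/3$ of \cite{ameli} into the power base. The POI voltage $v$ and the injected current $i$ obey
\begin{equation}\label{eq:gflc}
\begin{aligned}
v_d+jv_q&=ve^{-j\theta}, & i&=\frac{p-jq}{v_d}\,e^{j\theta},\\
\dot\theta&=k_pv_q+\xi, & \dot\xi&=k_iv_q,
\end{aligned}
\end{equation}
with $k_p,k_i>0$. At the operating point $v=1$, $\theta=0$, $(p,q)=(P,Q)$ and $i=I\triangleq P-jQ\ne0$. Write $v=v_ne^{j\phi}$ and $\wt v_n=v_n-1$.

A \emph{magnitude-fed control} is any causal map from $v_n$ to $(p,q)$ that, started from rest, returns $(P,Q)$ for as long as $v_n\equiv1$. This requirement excludes probing signals. The map may be discontinuous, time-varying or adaptive, and it may be designed with full knowledge of the grid.

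One instance is the legacy voltage loop with a \emph{supplementary damper}:
\begin{equation}\label{eq:legacy}
\begin{gathered}
p=P+\wt p,\qquad q=Q-H\wt v_n+\wt q,\\
H(s)=\frac{k_{p,v}s+k_{i,v}}{s(1+\tau_fs)},\qquad k_{p,v},k_{i,v},\tau_f>0 .
\end{gathered}
\end{equation}
Here $(\wt p,\wt q)$ depends causally on $\wt v_n$ and is zero for as long as $\wt v_n$ is. The controller of \cite{ameli} has this form, with $\wt q=0$.

To first order $\theta=T\phi$, where
\[
T=N/D,\qquad N(s)=k_ps+k_i,\qquad D(s)=s^2+N(s).
\]
Define
\begin{equation}\label{eq:M}
\begin{gathered}
\beta\triangleq\frac{2}{1+\sqrt{1+2k_p^2/k_i}},\\
M\triangleq\frac1{\sqrt{1-\beta^2}},\qquad \nu_0\triangleq\sqrt{\beta k_i}.
\end{gathered}
\end{equation}
Since $\beta^2k_p^2=2k_i(1-\beta)$, expansion gives
\begin{equation}\label{eq:id}
|D(j\nu)|^2-M^{-2}|N(j\nu)|^2=(\nu^2-\nu_0^2)^2 .
\end{equation}
Hence $M=\max_\nu|T(j\nu)|$, attained at $\pm\nu_0$. The peak depends only on the damping ratio $k_p/(2\sqrt{k_i})$.

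\subsection{Modeling of the Network}
A \emph{grid} is a balanced passive network with a strictly proper real-rational impedance $Z(s)$. It has no poles in $\mathbb C_+$, and $\re Z(j\Omega)\ge0$ for all real $\Omega$. Every such function can be built from resistors, inductors and capacitors \cite{bott}. The open-circuit voltage at the POI is $1-Z(j\omega)I+\wt e$, so that
\begin{equation}\label{eq:grid}
v-1=\wt e+Z(s+j\omega)(i-I).
\end{equation}
When $Z(j\omega)\neq0$ we write $1/Z(j\omega)=g-jB$. The upper and lower sidebands of an oscillation see the normalized impedances
\[
\Xi_+(s)\triangleq IZ(s+j\omega),\qquad \Xi_-(s)\triangleq\bar IZ(s-j\omega).
\]
Note that $\Xi_-(s)=\overline{\Xi_+(\bar s)}$.

\section{Limits of Magnitude-Fed SSO Damping}
\subsection{Problem Formulation}
We refer the SCR to the apparent power delivered, so that it equals $1/|IZ(j\omega)|$. Since this number describes one frequency only, we bound the impedance at the others as well. Let $\mathcal G(\kappa)$ be the set of grids such that, for all real $\Omega$,
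\begin{equation}\label{eq:class}
|IZ(j\Omega)|\le\frac{W(\Omega)}{\kappa},\qquad W(\Omega)\triangleq\max\Big\{1,\frac{|\Omega|}{\omega}\Big\}.
\end{equation}
The \emph{critical SCR} $\kappa^*$ is the infimum of those $\kappa$ for which one magnitude-fed control stabilizes every grid in $\mathcal G(\kappa)$.

\begin{remark}
A resistive-inductive network has admittance $g_0+\sum_ka_k/(s+b_k)$ with nonnegative coefficients. Its poles and zeros interlace, so $|Z(j\Omega)|$ is nondecreasing and $|Z(j\Omega)|/\Omega$ is nonincreasing for $\Omega>0$. It therefore meets \eqref{eq:class} with $\kappa$ equal to its SCR. A small shunt $g_1+c_1s$ with $g_1^2\ge2c_1\sum_k a_k$ makes $Z$ strictly proper without increasing $|Z(j\Omega)|$. The bound excludes tall resonances, such as that of the Thevenin circuit of \cite{ameli}. That circuit is treated in Section~\ref{sec:thev}.
\end{remark}

\subsection{Modes Hidden from the Voltage Magnitude}
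Call $s\in\mathbb C_+$ a \emph{blind mode} if
\begin{equation}\label{eq:blind}
\Xi_+(s)T(s)=\Xi_-(s)T(s)=1 .
\end{equation}
At a blind mode, the PLL turns a phase modulation of the voltage into a current that reproduces the same phase modulation. To first order the magnitude does not move.

\begin{theorem}\label{th:gain}
If a magnitude-fed control achieves gain at most $\gamma$ on a grid, then at every $s\in\mathbb C_+$
\begin{equation}\label{eq:gain}
\gamma^2\big(|1-\Xi_+T|^2+|1-\Xi_-T|^2\big)\ge2|T|^2 .
\end{equation}
In particular, on a grid with a blind mode no such control has finite gain, and none is stabilizing. If the control is a smooth time-invariant state-space system, every blind mode is an eigenvalue of the closed-loop Jacobian.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{remark}
The proof uses exact solutions of the nonlinear model with $v_n\equiv1$. The three error signals certified in \cite[Theorem~1]{ameli} vanish on these solutions. Thus the two theorems are compatible, and that certificate cannot detect a blind mode. The proof also covers dampers that add to the current references, as in \cite{hossain}, since they too stay at rest.
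\end{remark}

\subsection{Controller Design and the Critical SCR}
Consider laws of the form
\begin{equation}\label{eq:law}
p-jq=I\,(v_n+K\wt v_n),
\end{equation}
where the filter $K$ has complex coefficients. The choice $K=0$ is constant-current control. The choice $K=T$ decouples the two sidebands, which is the idea of the symmetrical PLL \cite{yang}. Both expose the PLL peak to the upper sideband, where \eqref{eq:class} allows a larger impedance.

We treat the sidebands differently. Let $a\triangleq k_p+k_i/\nu_0$ and
\begin{equation}\label{eq:K}
K(s)\triangleq T(s)+\frac{k_i\,s\,(s+j\nu_0)^2}{\nu_0(s+\nu_0)(s+a)D(s)} .
\end{equation}
This filter is stable, has order four and uses no grid data. At the resonance, the lower sideband sees the gain $T$. The upper sideband sees $a/(s+a)$, which has no peak. With $k\triangleq\max\{k_p,k_i/\nu_0\}$, the bandwidth condition is
\begin{equation}\label{eq:bw}
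\begin{gathered}
a\le\omega/2\quad\text{and}\\
\frac{a^2}{2\omega^2}\Big(1+\sqrt{1+\tfrac{4\omega^2}{\beta^2a^2}}\Big)+\frac{k^2}{2\omega^2}\Big(1+\frac{\omega}{2\nu_0}\Big)\le M^2 .
\end{gathered}
\end{equation}
For each damping ratio, it holds for all sufficiently small $\sqrt{k_i}/\omega$.

\begin{theorem}\label{th:main}
Consider the system \eqref{eq:gflc}, \eqref{eq:grid}.

(a) Assume $\nu_0<\omega$ and $P\ge\beta|I|$. Let $0<\kappa<M$, and let $z_0$ satisfy $\re z_0>0$ and $|Iz_0|<1/\kappa$. Then there is a grid with $Z(j\omega)=z_0$ and $|IZ(j\Omega)|<1/\kappa$ for all $\Omega$ that has blind modes $\sigma\pm j\nu_0$ with $\sigma>0$.

(b) Assume \eqref{eq:bw}. For every $\kappa>M$, the law \eqref{eq:law}, \eqref{eq:K}, used in place of \eqref{eq:legacy}, stabilizes every grid in $\mathcal G(\kappa)$.

(c) Assume \eqref{eq:bw} and $\kappa>M$, and fix a grid in $\mathcal G(\kappa)$ with $B>Q$. For all sufficiently small $\epsilon>0$, the legacy loop \eqref{eq:legacy} with the stable supplementary damper
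\begin{equation}\label{eq:supp}
\wt p-j\wt q=\Big[I(1+K)-jH\frac{(1-\epsilon)s}{s+\epsilon^2}\Big]\wt v_n
\end{equation}
stabilizes this grid.

Consequently, if \eqref{eq:bw} holds and $P\ge\beta|I|$, then $\kappa^*=M$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Part (a) lets the load flow and the $X/R$ ratio be prescribed. It also shows that lowering the PLL bandwidth at a fixed damping ratio does not lower the bound. In part (c), the admissible range of $\epsilon$ depends on the grid.

\begin{remark}[Several converters]\label{rem:multi}
Part (b) extends to any number of GFLCs with identical PLLs and unit terminal voltage magnitudes, each running \eqref{eq:law} locally. The network needs a stable strictly proper impedance matrix with $\|S^{1/2}Z(j\Omega)S^{1/2}\|\le W(\Omega)/\kappa$, where $S=\diag(|I_1|,|I_2|,\dots)$ and $\kappa>M$. The proof is in the Appendix.
\end{remark}

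\begin{remark}[The cost of the sensor]\label{rem:sensor}
With $K=0$ the loop is scalar, with gain $T(\Xi_++\Xi_-)/2$. For every PLL tuning, the small-gain theorem then gives
\begin{equation}\label{eq:cc}
\kappa^*\le\sup_\nu\tfrac12|T(j\nu)|\,[W(\nu+\omega)+W(\nu-\omega)].
\end{equation}
Suppose now that $v_q$ is also measured. Take a second PLL tuning $T'=N'/D'$ and set $p-jq=I[v_n+j(1-D/D')v_q]$, in the spirit of \cite{double}. To first order $v_q=s^2\phi/D$, so $i-I=jIT'\phi$, and $T'$ replaces $T$ in \eqref{eq:cc}. The right side then tends to $1$ as $k_p'\to0$ and $k_i'/k_p'^2\to0$. The interval $1<\kappa<M$ is therefore lost only because the damper reads the magnitude alone.
\end{remark}

\subsection{The Thevenin Circuit}\label{sec:thev}
A damper can work below $M$ if more is known about the grid. The circuit of \cite{ameli} has $1/Z(s)=c_gs+1/(r_g+l_gs)$. Put $x_g=\omega l_g$ and $\Theta(s)=(r_g+l_gs)^2+x_g^2$. Then $1/Z(s\pm j\omega)=Y_r\pm jY_i$, where
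\[
Y_r(s)=c_gs+\frac{r_g+l_gs}{\Theta(s)},\qquad Y_i(s)=\omega c_g-\frac{x_g}{\Theta(s)} .
\]
Call $\mu=(r_g,l_g,c_g,P,Q)$ \emph{admissible} if its entries are positive and $Q\ge\omega c_g$. Call it \emph{exceptional} if $B=Q$, which is the static transfer limit, or if
\begin{equation}\label{eq:exc}
Y_r(z)=PT(z),\qquad Y_i(z)=-QT(z)
\end{equation}
for some \emph{real} $z>0$. The only candidate for $z$ is the positive root, if there is one, of the cubic
\begin{equation}\label{eq:cubic}
\begin{aligned}
f(s)&\triangleq\Theta\,(QY_r+PY_i)\\
&=c_g(Qs+P\omega)\Theta(s)+Q(r_g+l_gs)-Px_g .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:thev}
Fix any positive PLL and voltage loop parameters, and keep the legacy loop \eqref{eq:legacy} in service. Let $\mathcal K$ be a compact set of admissible parameters. One supplementary damper stabilizes all of $\mathcal K$ if and only if $\mathcal K$ has no exceptional point. In that case the damper can be chosen with $\wt q=0$.
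\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Thus the restriction $\wt q=0$ adopted in \cite{ameli} costs nothing in stabilizability on these circuits. The damper in the proof switches among finitely many linear controllers. We do not estimate their number or the region of attraction.

\section{Case Studies and Results}
We evaluate the formulas for the data of \cite{ameli} at $60$ Hz. No simulation is involved.

\subsection{The $20$-Hz PLL}
For $k_p=101$ and $k_i=2562$, \eqref{eq:M} gives $\beta\approx0.501$, $M\approx1.155$ and $\nu_0\approx35.8$ rad/s, or $5.70$ Hz. Moreover $a\approx172.5<188.4<\omega/2$. The two terms in \eqref{eq:bw} are about $1.025$ and $0.225$, against $M^2\approx1.335$. Hence
\[
\kappa^*=M\approx1.155
\]
whenever the GFLC exports at a power factor of at least $0.51$. The constant-current bound \eqref{eq:cc} is about $1.21$. On this class, no magnitude-fed control improves on that simple law by more than about $5\%$.

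\subsection{Single-GFLC Test System}
Here $r_g=0.0140$, $x_g=0.1402$ and $\omega c_g\in[0.0963,0.2454]$ pu, and the nominal power is $P=7$ pu. We take both the infinite bus and the POI at $1$ pu. The load flow is then
\begin{equation}\label{eq:flow}
(P-g)^2+(B-Q)^2=1/(r_g^2+x_g^2),
\end{equation}
and the usual branch has $B>Q$.

\textit{a) Same load flow, different network:} At $P=7$ and $\omega c_g=0.0963$ we get $Q\approx3.69$, and the SCR on apparent power is about $0.885$. Apply Theorem~\ref{th:main}(a) with $\kappa=0.88$. It yields a passive network with the same load flow, SCR and $X/R$ ratio, whose impedance magnitude never exceeds its $60$-Hz value by $1\%$. On this network the closed loop with the controller of \cite{ameli} has a growing $5.70$-Hz mode for every choice of its gains. The network is a worst case, and we do not claim that it is typical.

\textit{b) Largest power on the Thevenin circuit:} By \eqref{eq:flow}, no equilibrium exists above $P_{\max}\approx7.80$. We check that no point with $7\le P<P_{\max}$ is exceptional. In this range $Q>3.5$, $x_gQ<1$, $0.98\le x_gP\le1.1$ and $b\triangleq\omega c_gx_g\le0.035$. With $u=z/\omega$ and $y=u+r_g/x_g$, \eqref{eq:exc} reads
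\[
x_gPT(z)=\frac{y}{1+y^2}+bu,\qquad x_gQT(z)=\frac1{1+y^2}-b .
\]
On the positive axis $T$ decreases, $T(0.3\omega)\approx0.522$, and $T(z)\le k_p/z$ because $k_p^2\ge k_i$.
\begin{itemize}
\item For $u\le0.3$, the first equation has left side above $0.51$ and right side below $0.36$.
\item For $0.3\le u\le0.7$, the second has left side below $0.53$ and right side above $0.57$.
\item For $u\ge0.7$, the first, multiplied by $u$, has left side below $0.30$ and right side above $0.34$.
\end{itemize}
By Theorem~\ref{th:thev}, for each $P_1\in[7,P_{\max})$ one real power damper stabilizes all $P\in[7,P_1]$ and all the stated capacitances. The supremum of the power increase is thus about $11\%$, whereas the step simulated in \cite{ameli} for this system is $0.5\%$. Our statement concerns equilibria and does not cover large steps. Near $P_{\max}$ the current is about $30\%$ above nominal, so a current limit may bind first.

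\section{Conclusions and Future Work}
A GFLC can oscillate in phase without disturbing its voltage magnitude. Under ideal current control and the stated power factor and bandwidth conditions, this fixes the worst-case critical SCR of magnitude-fed control at the PLL resonance peak. A fixed linear filter attains that value, so adaptation cannot improve it. On admissible Thevenin circuits there are no oscillatory blind modes, and switching control reaches every non-exceptional operating point.

For PLLs that violate \eqref{eq:bw}, we have only the bounds from Theorem~\ref{th:main}(a) and \eqref{eq:cc}. Closing that gap is open, as is the effect of current limits and inner-loop dynamics.

\section*{Appendix}
\textbf{Proof of Theorem~\ref{th:gain}:}
Fix $t>0$ and a real continuous function $\varphi$ on $[0,t]$. For small $\delta$, prescribe $v=e^{j\delta\varphi}$. Since $v_n\equiv1$, the control returns $(P,Q)$. Solving \eqref{eq:gflc} from rest gives, uniformly on $[0,t]$,
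\[
\theta=\delta T\varphi+O(\delta^2),\qquad i-I=j\delta IT\varphi+O(\delta^2).
\]
Now define $\wt e$ by \eqref{eq:grid}. This produces an exact closed-loop solution with
\[
\wt e=j\delta\Lambda_+\varphi+O(\delta^2),\qquad\Lambda_\pm\triangleq1-\Xi_\pm T .
\]
Letting $\delta\to0$ in Definition~\ref{def:gain} yields $\|T\varphi\|_t\le\gamma\|\Lambda_+\varphi\|_t$.

Apply this to the real and imaginary parts of $\chi(\tau)=e^{s\tau}$, where $\re s>0$, and add the squares. The parallelogram law and $\overline{\Lambda_+\bar\chi}=\Lambda_-\chi$ give
\[
2\|T\chi\|_t^2\le\gamma^2\big(\|\Lambda_+\chi\|_t^2+\|\Lambda_-\chi\|_t^2\big).
\]
Each filter is stable, so its output is its value at $s$ times $\chi$, plus a decaying term. Dividing by $\|\chi\|_t^2$ and letting $t\to\infty$ proves \eqref{eq:gain} for $\re s>0$. Continuity extends it to $\mathbb C_+$. At a blind mode $T\neq0$, so \eqref{eq:gain} fails for every $\gamma$.

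Finally, let $s$ be blind and the control smooth. Set $\wt v_n=0$ and $\phi=\re e^{s\tau}$, and keep the control state at rest. Give the PLL and the network their forced exponential responses. By \eqref{eq:blind}, this is a nonzero solution of the linearized loop with $\wt e=0$. Hence $s$ is an eigenvalue. $\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{th:main}(a):}
Let $\rho=1/(\kappa|I|)$ and consider the open half-disc $\mathbb H=\{z:\re z>0,\ |z|<\rho\}$.

\emph{Step 1: The required values lie in $\mathbb H$.} Put $z_\pm=1/(IT(\pm j\nu_0))$. Then $|z_\pm|=1/(M|I|)<\rho$. Since $\nu_0^2<k_i$,
\[
\re T(j\nu_0)=1+\frac{\nu_0^2(k_i-\nu_0^2)}{|D(j\nu_0)|^2}>1 .
\]
Therefore $|\im T(j\nu_0)|<\sqrt{M^2-1}=\beta M$. The assumption $P\ge\beta|I|$ gives $|Q|\le|I|/M$, so
\[
\re\big(IT(\pm j\nu_0)\big)>P-|Q|\beta M\ge0 .
\]
Thus $z_\pm\in\mathbb H$.

\emph{Step 2: Approximate interpolation.} Assign the targets $z_0,z_+,z_-$ to the frequencies $\omega,\omega+\nu_0,\omega-\nu_0$. Assign their conjugates to the opposite frequencies. This gives six distinct frequencies $\Omega_k$ with targets $\zeta_k\in\mathbb H$.

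Let $R=\rho/2$ and let $\Sigma$ be the union of the segments $[R,\zeta_k]$. By convexity, $\Sigma$ is a compact subset of $\mathbb H$. Let $4\epsilon$ be its distance to the boundary. For an integer $n\ge8\rho/\epsilon$, put
\[
\psi(s)=\frac1n\sum_{m=1}^n\frac1{1+2^ms}.
\]
Then $\psi(0)=1$, $\psi(\infty)=0$ and $0\le\re\psi(j\Omega)\le1$. Moreover,
\[
|\im\psi(j\Omega)|\le\frac1n\sum_m\min\Big\{2^m|\Omega|,\frac1{2^m|\Omega|}\Big\}\le\frac4n .
\]
So $R+(\zeta_k-R)\psi(j\Omega)$ always lies within $\epsilon$ of $\Sigma$. For $\eta>0$ define the stable real-rational function
\[
Z_1(s)=R+\sum_{k=1}^6(\zeta_k-R)\,\psi\Big(\frac{s-j\Omega_k}{\eta}\Big).
\]
As $\eta\to0$, all terms at $s=j\Omega$ other than that of the nearest $\Omega_k$ tend to zero, uniformly in $\Omega$. Hence $Z_1(j\Omega_k)\to\zeta_k$, and for small $\eta$ the whole curve $Z_1(j\Omega)$ lies within $2\epsilon$ of $\Sigma$.

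\emph{Step 3: Exact interpolation.} For small $\sigma,\tau\ge0$, put
\[
Z_2(s)=Z_1(s)+\frac{\pi(s)}{(s+\omega)^6},\qquad Z(s)=\frac{Z_2(s)}{1+\tau s}.
\]
Here $\pi$ is the unique polynomial of degree at most five for which
\begin{equation}\label{eq:interp}
Z(j\omega)=z_0,\qquad Z(\sigma\pm j\nu_0+j\omega)=\frac1{IT(\sigma\pm j\nu_0)},
\end{equation}
and the three conjugate conditions hold. By uniqueness, $\pi$ is real.

At $\sigma=\tau=0$, $\pi$ is a fixed linear function of the errors $\zeta_k-Z_1(j\Omega_k)$. Fix $\eta$ so small that $\sup_\Omega|Z_2-Z_1|<\epsilon$ there. By continuity, this persists for small $\sigma,\tau>0$. Then $\re Z_2(j\Omega)\ge\epsilon$ and $|Z(j\Omega)|\le|Z_2(j\Omega)|\le\rho-\epsilon$.

It remains to check passivity. We have
\[
(1+\tau^2\Omega^2)\re Z(j\Omega)=\re Z_2(j\Omega)+\tau\Omega\im Z_2(j\Omega).
\]
Because $Z_2-R$ is strictly proper, $\Omega\im Z_2(j\Omega)$ is bounded, uniformly in small $\sigma$ and $\tau$. The right side is thus positive for small $\tau$. So $Z$ is a grid, and \eqref{eq:interp} gives \eqref{eq:blind} at $\sigma\pm j\nu_0$. $\blacksquare$

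\medskip
\textbf{Proof of Theorem~\ref{th:main}(b):}

\emph{Step 1: The sideband loop.} Let
\[
G(s)=\frac a{s+a},\qquad\lambda_\pm(s)=\frac{(s\pm j\nu_0)^2}{2(s^2-\nu_0^2)} .
\]
The choice of $a$ gives
\[
T-G=\frac{k_is(\nu_0-s)}{\nu_0(s+a)D(s)},
\]
so \eqref{eq:K} is $K=T-2\lambda_+(T-G)$. Linearizing \eqref{eq:gflc} and \eqref{eq:law} yields $(i-I)/I=K\wt v_n+jT\phi$. With $\mathbf v=[\wt v_n+j\phi,\ \wt v_n-j\phi]^\top$ and $\wt e=0$, the loop is $\mathbf v=\Xi L\mathbf v$, where $\Xi=\diag(\Xi_+,\Xi_-)$ and
\[
L=TE-(T-G)\begin{bmatrix}\lambda_+&\lambda_+\\ \lambda_-&\lambda_-\end{bmatrix}.
\]
Here $E$ is the identity matrix.

The network, the PLL and $K$ are stable, and $\Xi L$ is strictly proper. By the Nyquist criterion, the Jacobian is Hurwitz if $\Xi L(j\nu)$ has spectral radius at most $M/\kappa<1$ for all $\nu$. By symmetry and continuity, it suffices to treat $\nu>0$ with $\nu\ne\nu_0$.

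\emph{Step 2: Scaling to a normal matrix.} At $s=j\nu$,
\[
\lambda_\pm=\frac{(\nu\pm\nu_0)^2}{2(\nu^2+\nu_0^2)}>0,\qquad\lambda_++\lambda_-=1 .
\]
So $\mathbf u_1=[\sqrt{\lambda_+},\sqrt{\lambda_-}]^\top$ and $\mathbf u_2=[\sqrt{\lambda_-},-\sqrt{\lambda_+}]^\top$ are orthonormal. The matrix $U=\diag(\mathbf u_1)$ commutes with $\Xi$, and
\[
F\triangleq U^{-1}LU=G\,\mathbf u_1\mathbf u_1^\top+T\,\mathbf u_2\mathbf u_2^\top .
\]
Let $\mathcal W=\diag(W(\nu+\omega),W(\nu-\omega))$. By \eqref{eq:class}, $\|\Xi\mathcal W^{-1}\|\le1/\kappa$. It is therefore enough to prove
\begin{equation}\label{eq:WF}
\|\mathcal WF\|\le M .
\end{equation}

\emph{Step 3: The range $\nu\ge2\omega$.} The definition of $a$ and \eqref{eq:bw} give $\nu_0<\sqrt{k_i}<a\le\omega/2$. Hence $|N|\le a\nu$, $|D|\ge\nu^2-k_i\ge15\nu^2/16$ and $|G|\le a/\nu$. It follows that
\[
\|\mathcal WF\|\le\frac{3\nu}{2\omega}\cdot\frac{16a}{15\nu}\le\frac45<M .
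\]

\emph{Step 4: The range $\nu\le2\omega$.} Now $\mathcal W=\diag(w,1)$ with $w=1+\nu/\omega$. The matrix $J=E-FF^*/M^2$ is positive definite, since $|G|<M$ and $|T|<M$. Inequality \eqref{eq:WF} is equivalent to $J\succeq\diag(1-w^{-2},0)$, and hence to
\[
(1-w^{-2})(J^{-1})_{11}\le1 .
\]
The spectral form of $F$ gives $(J^{-1})_{11}=1+X$, where
\[
X=\frac{\lambda_+|G|^2}{M^2-|G|^2}+\frac{\lambda_-|T|^2}{M^2-|T|^2}.
\]
So we need $(w^2-1)X\le1$. By \eqref{eq:id}, the double zero of $\lambda_-$ at $\nu_0$ cancels that of $M^2-|T|^2$, and
\begin{align*}
M^2X&=\frac{\lambda_+a^2}{\nu^2+\beta^2a^2}+\frac{k_p^2\nu^2+k_i^2}{2(\nu^2+\nu_0^2)(\nu+\nu_0)^2}\\
&\le\frac{a^2}{\nu^2+\beta^2a^2}+\frac{k^2}{2(\nu+\nu_0)^2}.
\end{align*}
Multiply by $w^2-1=(\nu^2+2\omega\nu)/\omega^2$ and use
\begin{align*}
\frac{\nu^2+2\omega\nu}{\nu^2+\beta^2a^2}&\le\frac12\Big(1+\sqrt{1+\tfrac{4\omega^2}{\beta^2a^2}}\Big),\\
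\frac{\nu^2+2\omega\nu}{(\nu+\nu_0)^2}&\le1+\frac{\omega}{2\nu_0}.
\end{align*}
The first becomes a perfect square after clearing the denominator. The second follows from $(\nu+\nu_0)^2\ge4\nu\nu_0$. Thus $M^2(w^2-1)X$ is at most the sum in \eqref{eq:bw}, which proves \eqref{eq:WF}.

For Remark~\ref{rem:multi}, refer each voltage and current deviation to its own equilibrium phasor. Then $\Xi_\pm$ are matrices with $\|S^{1/2}\Xi_\pm S^{-1/2}\|\le W(\nu\pm\omega)/\kappa$, because the equilibrium phases enter as diagonal unitary factors. Each entry of $L$ becomes a multiple of the identity. The scaling by $S^{1/2}$ leaves $L$ unchanged, and the scaling by $U$ leaves $\Xi$ unchanged. So \eqref{eq:WF} again bounds the spectral radius by $M/\kappa$. $\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{th:main}(c):}
Equations \eqref{eq:legacy} and \eqref{eq:supp} amount to the law \eqref{eq:law} plus the reactive power
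\[
\hat q=-H\frac{\epsilon(s+\epsilon)}{s+\epsilon^2}\,\wt v_n .
\]
Let $\Pi$ be the transfer function from $\hat q$ to $\wt v_n$ under \eqref{eq:law}. It is strictly proper, and it is stable by part (b). Since $K(0)=T(0)=1$, the linearized steady state satisfies $(g-jB-I)(v-1)=-j\hat q$. Therefore
\[
\Pi(0)=\frac{B-Q}{(g-P)^2+(B-Q)^2}>0 .
\]
Up to a fixed Hurwitz factor, the characteristic function is
\[
s(s+\epsilon^2)(1+\tau_fs)+\epsilon(s+\epsilon)(k_{p,v}s+k_{i,v})\Pi(s).
\]
As $\epsilon\to0$, two eigenvalues tend to zero and the others tend to stable limits. Substituting $s=\epsilon z$ and dividing by $\epsilon^2$ gives the limit $z^2+k_{i,v}\Pi(0)(z+1)$, which is Hurwitz. So the two small eigenvalues are stable as well.

Finally, \eqref{eq:bw} implies $\nu_0<\omega$. Parts (a) and (b), with Theorem~\ref{th:gain}, then give $\kappa^*=M$. $\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{th:thev}:}

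\emph{Step 1: Necessity.} If \eqref{eq:exc} holds, then $z$ is a blind mode and Theorem~\ref{th:gain} applies.

If $B=Q$, take the constant state with $v=e^{j\delta}$ and $\theta=\delta$. Offset the voltage integrator so that $q=Q+(P-g)\delta$. The damper stays at rest, and $i-I=j\delta(g-jB)+O(\delta^2)$. By \eqref{eq:grid}, a constant $\wt e=O(\delta^2)$ sustains this state forever. For small $\delta$, this contradicts \eqref{eq:stab}.

\emph{Step 2: Stabilizability and detectability.} Let $\mu$ be admissible and not exceptional. We apply the Hautus test to the linearized plant with input $\wt p$ and output $\wt v_n$. For $s\in\mathbb C_+\setminus\{0\}$, all states other than the capacitor voltage can be eliminated, leaving
\[
\begin{bmatrix}Y_r+P&-(Y_i+QT)\\ Y_i-Q-H&Y_r-PT\end{bmatrix}
\begin{bmatrix}\wt v_n\\ \phi\end{bmatrix}=\begin{bmatrix}\wt p\\0\end{bmatrix}.
\]
So $s$ is an uncontrollable mode exactly when the second row vanishes. It is an unobservable mode exactly when the second column vanishes.

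The row does not vanish. For real $s>0$ we have $Y_i<\omega c_g\le Q<Q+H$. For $\im s>0$ we have $\im\Theta>0$, so $\im Y_i>0$. On the other hand $\im H<0$, since both $k_{p,v}+k_{i,v}/s$ and $1/(1+\tau_fs)$ have argument in $(-\pi/2,0)$. The case $\im s<0$ follows by conjugation.

If the column vanishes, then $f(s)=0$. The coefficients of \eqref{eq:cubic} are
\begin{align*}
f_3&=c_gQl_g^2,\qquad f_2=2c_gQr_gl_g+c_gP\omega l_g^2,\\
f_1&=c_gQ(r_g^2+x_g^2)+2c_gP\omega r_gl_g+Ql_g,\\
f_0&=c_gP\omega(r_g^2+x_g^2)+Qr_g-Px_g .
\end{align*}
All terms of $f_2f_1$ are positive, and they include $f_3c_gP\omega(r_g^2+x_g^2)$ and $2f_3Qr_g$. Hence $f_2f_1>f_3f_0$. If $f$ has a nonreal root $\lambda$ and a real root $z$, then
\[
f_2f_1-f_3f_0=-2f_3^2\,|\lambda+z|^2\re\lambda ,
\]
so $\re\lambda<0$. Thus $s$ is real and positive, and $\mu$ is exceptional, a contradiction.

In an eigenvector for $s=0$, the voltage integrator forces $\wt v_n=0$. The first row then gives $(B-Q)\phi=0$, so $\phi=0$. The reactive current balance forces the integrator state to vanish too. Hence $0$ is not an eigenvalue.

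\emph{Step 3: The switching damper.} Write the plant as
\[
\dot{\mathbf x}=A_\mu\mathbf x+\mathbf b_\mu\wt p+\mathbf d_1,\qquad \wt v_n=\mathbf c^\top\mathbf x+d_2,
\]
where $\mathbf d=(\mathbf d_1,d_2)$ contains the disturbance and the nonlinear terms. By Step 2, each $\mu$ has a stabilizing output injection and a strictly proper stabilizing linear controller. Their quadratic Lyapunov functions remain valid near $\mu$.

Compactness therefore gives finitely many injections, $n$ candidate controllers and a rate $\alpha>0$ with the following property. For each $\mu\in\mathcal K$, some injection and some candidate give transition matrices bounded by $Ce^{-\alpha t}$. Call that candidate \emph{correct}. Throughout, $C$ denotes constants independent of $\mu$. Define
\begin{align*}
m(t)&=\int_0^te^{-\alpha(t-\tau)}(\wt p^2+\wt v_n^2)\,d\tau,\\
\Delta(t)&=e^{-\alpha t}\|\mathbf x(0)\|^2+\int_0^te^{-\alpha(t-\tau)}\|\mathbf d\|^2d\tau .
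\end{align*}
The output injection and the Cauchy--Schwarz inequality give $\|\mathbf x\|^2\le C(m+\Delta)$. Also, $e^{\alpha t}\Delta(t)$ is nondecreasing.

Divide time into periods of length $h$, and write $m_k=m(kh)$ and $\Delta_k=\Delta(kh)$. In each period the damper runs one candidate from zero state. It keeps that candidate if $m_{k+1}\le m_k/2$. Otherwise it moves to the next one in cyclic order.

Let $\mathbf X$ be the joint state of the plant and the active candidate. If the candidate is correct, then during period $k$
\begin{equation}\label{eq:period}
\|\mathbf X(t)\|^2\le C\big(e^{-\alpha(t-kh)}m_k+\Delta(t)\big),
\end{equation}
with $C$ independent of $h$. Integration gives
\[
m_{k+1}\le(1+Ch)e^{-\alpha h}m_k+(Ch+2)\Delta_{k+1}.
\]
Fix $h$ so that the first coefficient is at most $1/4$. With $h$ fixed, \eqref{eq:period} holds for every candidate after enlarging $C$. Each period is then of one of three kinds:
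\begin{enumerate}
\item The candidate is kept, and $m_{k+1}\le m_k/2$.
\item An incorrect candidate is dropped, and $m_{k+1}\le C(m_k+\Delta_{k+1})$.
\item A correct candidate is dropped. Then $m_k/4<m_{k+1}/2$, so $m_{k+1}\le C\Delta_{k+1}$.
\end{enumerate}
At most $n-1$ periods of the second kind can occur without one of the third. Iterating back to the last period of the third kind, or to $m_0=0$, yields
\[
m_k\le C\sum_{l\le k}2^{l-k}\Delta_l .
\]
Choose $0<\alpha'<\min\{\alpha,(\ln2)/h\}$, and let $\Delta'$ be $\Delta$ with $\alpha'$ in place of $\alpha$. Since $\Delta_l\le e^{\alpha'(k-l)h}\Delta'_k$, the sum is at most $C\Delta'_k$. With \eqref{eq:period}, we obtain $\|\mathbf X(t)\|^2\le C\Delta'(t)$.

\emph{Step 4: The nonlinear terms.} Near the equilibrium, $\|\mathbf d\|\le C(|\wt e|+\|\mathbf X\|^2)$, uniformly on $\mathcal K$. While $\|\mathbf X\|$ stays below a sufficiently small constant,
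\[
\dot\Delta'=-\alpha'\Delta'+\|\mathbf d\|^2\le-\tfrac12\alpha'\Delta'+C|\wt e|^2 .
\]
For small $\mathbf x(0)$ and $\wt e$, this keeps $\|\mathbf X\|$ below that constant for all time. It also gives \eqref{eq:stab}, which completes the proof. $\blacksquare$

\end{document}
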